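# The boundary of a uniformly fat set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact set $S\subset\mathbb R^n$ is $v$-uniformly fat if each of its points lies in a convex subset holding a fraction $v$ of its volume. This condition replaces convexity in the analysis of Hedge on a continuum. It puts no limit on the number of convex subsets involved, and we ask how much boundary it allows.

We prove that the area of $\partial S$ is at most $2n/v^2$ times that of the largest hyperplane section of $S$. For all $n\ge2$ and all $v$, this is optimal up to a universal constant. The lower bound comes from a multiscale construction that sorts rays by direction. When $v$ is below a universal constant, the construction fits in an arbitrarily thin layer along the boundary of any convex body. For the Gaussian measure and $v$ in that range, the optimal order is $\sqrt n/v^2$, against $n^{1/4}$ for convex sets.

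As an application, we bound the total variation distance between Hedge on a uniformly fat set and Hedge on a grid, for Lipschitz losses, with polynomial dependence on $n$ and $1/v$.

## 1 Introduction

Consider a decision maker who faces Lipschitz losses $\ell^{(t)}$ on a compact set $S\subset\mathbb R^n$ and plays the Hedge densities

$$\pi^{(t+1)}(s)\propto \exp\Big(-\eta_{t+1}\sum_{\tau\le t}\ell^{(\tau)}(s)\Big),\qquad s\in S. \tag{1}$$

Krichene [2014] and Krichene et al. [2015] prove an $O(\sqrt{t\log t})$ regret bound when $S$ is uniformly fat, and compare the method with Hedge on a finite cover. Their analysis needs a lower bound on the mass near each point. Whether the two methods play similar distributions depends on a different quantity, the mass near the boundary. This leads to our question: *how much boundary can a $v$-uniformly fat set have?*

For convex sets, this is the reverse isoperimetric problem, studied by Ball [1991] for volume and by Ball [1993] and Nazarov [2003] for the Gaussian measure. Bounds are also known for arbitrary unions of equal balls, see Kneser [1951] and Jog [2021]. A uniformly fat set, however, may be the union of infinitely many convex sets of unrelated shapes.

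The general tool for such sets is the interior cone condition, which covers the boundary by Lipschitz graphs, one for each direction in a net of the sphere, as in Gagliardo [1958]. The resulting bound is at least exponential in $n$, and its power of $1/v$ grows with $n$. In the plane, a careful count of these graphs gives the order $v^{-2}$, so there our contribution is the lower bound. The obvious planar examples, parallel strips or a comb with thin teeth, only reach $v^{-1}$.

| Sets | convex | compact unions of convex sets of measure $\ge v$ |
|---|---|---|
| Largest surface area in the unit cube | $2n$ | $\Theta(n/v^2)$ |
| Largest Gaussian surface area | $\Theta(n^{1/4})$ | $\Theta(\sqrt n/v^2)$ |

Table 1: Extremal boundary size, for $n\ge2$ and $v$ below a universal constant. The last column is proved here, with universal implied constants.

In Section 2, we prove an upper bound for a general reference distribution. The proof is a Crofton-type double count of the pairs formed by a boundary point and an interior point that sees it. In Section 3, we construct matching examples. The idea of using small screens at many scales to control shadows comes from the Venetian blind constructions of geometric measure theory, see Falconer [1986]. Our task is to leave a whole cone of directions unobstructed at each point while losing only a constant fraction of the rays. In Section 4, we return to Hedge on a finite cover.

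## 2 A bound for general distributions

We write $\sigma$ for the $(n-1)$-dimensional Hausdorff measure. We use the standard facts on rectifiable sets, and the area and coarea formulas, from Section 3.2 of Federer [1969]. Let $\pi$ be a probability distribution on $\mathbb R^n$ with a density.

**Definition 1** (Uniform fatness). A compact set $S$ is $v$-uniformly fat with respect to $\pi$ if every $s\in S$ lies in a compact convex set $K_s\subseteq S$ with $\pi(K_s)\ge v$. When $\pi$ is not specified, $S$ has positive volume and $\pi$ is uniform on $S$.

Krichene [2014] states the condition with a supremum over convex subsets. That supremum is attained, by the Blaschke selection theorem.

For a unit vector $u$, let $a_\pi(u)$ be the essential supremum of the density of $\langle Y,u\rangle$, where $Y\sim\pi$. We assume that $a_\pi$ is bounded.

**Lemma 1** (Tangent planes). *If $S$ is $v$-uniformly fat with respect to $\pi$, then $\partial S$ is covered by finitely many Lipschitz graphs. At $\sigma$-almost every $x\in\partial S$, it has a unit normal $\nu(x)$, which can be oriented so that $\langle x-y,\nu(x)\rangle\ge0$ for all $y\in K_x$.*

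*Proof.* The volumes of the sets $K_s$ are bounded below, and these sets lie in a bounded region. So each contains a ball of some fixed radius. Hence every $x\in\partial S$ is the apex of an open circular sector in $\operatorname{int}S$, with a fixed radius and a fixed angle. After halving the angle, we may choose the axes from a finite set.

Split $\partial S$ into finitely many parts, each with a common axis and with diameter less than the radius of the sectors. No point of a part lies in the sector of another point of that part. The part therefore lies on a Lipschitz graph.

It follows that at almost every $x$, the blow-ups of $\sigma|_{\partial S}$ converge to the surface measure of a hyperplane $\nu(x)^\perp$. If $y\in\operatorname{int}K_x$, the open cone with apex $x$ over a small ball around $y$ lies in $\operatorname{int}S$, and so misses $\partial S$. Thus $y\notin x+\nu(x)^\perp$. Since $\operatorname{int}K_x$ is connected, it lies on one side of this hyperplane. ∎

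For $y\in\operatorname{int}S$, let
$$F_y=\{x\in\partial S:[y,x)\subset\operatorname{int}S\}$$
be the part of the boundary seen from $y$.

**Lemma 2** (The boundary seen from one point). *For such a set $S$, and for every locally Lipschitz $w\ge0$ on $\mathbb R^n$,*
$$\int_{F_y}|\langle x-y,\nu(x)\rangle|\,w(x)\,d\sigma(x)\le\int_S\big(nw(x)+\langle\nabla w(x),x-y\rangle\big)_+\,dx .$$

*Proof.* The ray from $y$ in direction $\omega$ contains exactly one point of $F_y$, at some distance $R(\omega)$. The radial projection from $y$ has tangential Jacobian $|\langle x-y,\nu\rangle|/\|x-y\|^n$. By the area formula, the left side equals
$$\int_{S^{n-1}}R(\omega)^n\,w(y+R(\omega)\omega)\,d\omega=\int_{S^{n-1}}\int_0^{R(\omega)}\frac{d}{d\rho}\big[\rho^nw(y+\rho\omega)\big]\,d\rho\,d\omega .$$
This is the integral, in polar coordinates, of $nw+\langle\nabla w,x-y\rangle$ over a subset of $S$. ∎

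**Theorem 1** (Boundary bound). *Let $S$ be $v$-uniformly fat with respect to $\pi$, and let $w\ge0$ be locally Lipschitz. Then*
$$\int_{\partial S}\frac{w(x)}{a_\pi(\nu(x))}\,d\sigma(x)\le\frac{2}{v^2}\int_S\int_S\big(nw(x)+\langle\nabla w(x),x-y\rangle\big)_+\,dx\,\pi(dy). \tag{2}$$

*Proof.* Fix a point $x$ as in Lemma 1, and write $a=a_\pi(\nu(x))$. Every $y\in\operatorname{int}K_x$ satisfies $x\in F_y$.

The function $y\mapsto\langle x-y,\nu(x)\rangle$ sends $\pi|_{K_x}$ to a measure on $[0,\infty)$ with mass at least $v$ and density at most $a$. The first moment of such a measure is at least $\int_0^{v/a}az\,dz$. Therefore
$$\int_{\operatorname{int}S}\mathbf 1\{x\in F_y\}\,|\langle x-y,\nu(x)\rangle|\,\pi(dy)\ge\frac{v^2}{2a}.$$
The condition $x\in F_y$ is Borel in $(x,y)$. Multiply by $w(x)$, integrate over $\partial S$, exchange the integrals, and apply Lemma 2. ∎

We now specialize the bound. Let $A_S(u)$ be the essential supremum of the areas of the sections of $S$ orthogonal to $u$, and define
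$$\Sigma(S)=\int_{\partial S}\frac{d\sigma(x)}{A_S(\nu(x))}.$$
An affine map multiplies all areas in parallel hyperplanes by the same factor, so $\Sigma$ is affinely invariant.

**Corollary 1** (Lebesgue measure). *Every $v$-uniformly fat set satisfies*
$$\Sigma(S)\le\frac{2n}{v^2},\qquad\text{and hence}\qquad\sigma(\partial S)\le\frac{2n}{v^2}\sup_uA_S(u).$$
*The first inequality is an equality for parallelotopes, with $v=1$.*

*Proof.* Take $w=1$ in (2), and use $a_\pi=A_S/\operatorname{vol}(S)$. Each of the $2n$ facets of a cube contributes $1$ to $\Sigma$. ∎

Recall that a distribution is *isotropic* if it has mean zero and identity covariance. A convex body is isotropic if its uniform distribution is.

**Corollary 2** (Unions of large convex sets). *Let $S$ be a compact union of any number of convex sets.*

1. *If they lie in $[0,1]^n$ and each has volume at least $v$, then $\sigma(\partial S)\le2\sqrt2\,n/v^2$.*
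2. *If they lie in an isotropic convex body $B$ and each has volume at least $v\operatorname{vol}(B)$, then $\sigma(\partial S)\le2n\operatorname{vol}(B)/v^2$.*
3. *If each has standard Gaussian measure at least $v$, then $\int_{\partial S}\varphi\,d\sigma\le\sqrt n/v^2$, where $\varphi$ is the Gaussian density.*

*Proof.* For the first two claims, take $w=1$ and let $\pi$ be uniform on the cube or on $B$. Sections of the cube have area at most $\sqrt2$, by Ball [1986]. An isotropic log-concave density on $\mathbb R$ is at most $1$, by Lemma 5.5 of Lovász and Vempala [2007].

For the third claim, take $w=\varphi$ and let $\pi$ be Gaussian, so that $a_\pi=1/\sqrt{2\pi}$. The double integral in (2) is at most $\mathbb E\,(n-\|X\|^2+\langle X,Y\rangle)_+$, where $X$ and $Y$ are independent standard Gaussian vectors. The variable in parentheses has mean zero and variance $3n$, so its positive part has mean at most $\sqrt{3n}/2$. ∎

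## 3 Sets with a large boundary

### 3.1 In the plane

We use coordinates $(\xi,\zeta)$ and call $\zeta$ the height. Fix an even integer $m\ge4$, and define the cones
$$\Gamma_j=\Big\{(\xi,\zeta):\zeta\ge0,\ \tfrac jm\zeta\le\xi\le\tfrac{j+1}m\zeta\Big\},\qquad j\in\mathbb Z_m=\{0,\dots,m-1\}.$$

A *labelled family* is a finite set of disjoint closed horizontal segments $I$, each with a label $\Lambda(I)\subseteq\mathbb Z_m$, such that
$$(I+\Gamma_j)\cap I'=\emptyset\qquad\text{for all }j\in\Lambda(I)\text{ and }I'\ne I. \tag{3}$$
The sets $I+\Gamma_j$ are closed and the segments are compact. So for all sufficiently small $\rho>0$, the closed $\rho$-neighborhoods of the segments are disjoint and also satisfy (3). We call such a $\rho$ a *margin*. We write $|I|$ for the length of $I$.

The next lemma fits order $m$ layers of segments over a unit interval, each segment keeping a free cone. A grating placed just above a segment tends to separate rays of different slopes that would have landed at the same point. After $m$ nested gratings, the landing point of a typical ray nearly determines its slope.

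**Lemma 3** (Sorting rays). *There is a labelled family in $[0,1]^2$ with nonempty labels and total length at least $m/15$.*

*Proof.* Start with the segment $[0,1]\times\{0\}$, labelled $\mathbb Z_m$, and apply the following step $m$ times.

*The step.* Choose a margin $\rho\le1/m$. For each segment $I$, choose an integer $N$ with $|I|/N\le\rho$. Translate and dilate the coordinates so that $I=[0,N]\times\{0\}$. Let
$$J=\{-1,0,\dots,m/2-2\}\subset\mathbb Z_m,$$
a cyclic interval with $m/2$ elements. Replace $I$ by two kinds of segments:

- the *floors* $[\frac im,\frac{i+1}m]\times\{0\}$, for $0\le i<Nm$, with labels $\{j\in\Lambda(I):i+j\notin J \pmod m\}$;
- the *roofs* $[q,q+\frac12-\frac1m]\times\{1\}$, for $0\le q<N$, with label $\Lambda(I)$.

Shrink each new segment about its midpoint by the factor $1-m^{-2}$.

We check (3). For segments with different parents, it follows from the choice of margin. For segments with the same parent, only a cone from a floor can meet another segment, and that segment must be a roof. At height $1$, the cones of index $j$ from floor $i$ lie in the open interval $(\frac{i+j}m,\frac{i+j+2}m)$. This interval meets a roof only if $i+j\in J$ modulo $m$, which the label excludes.

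Horizontal extents never grow, and heights increase by at most $1/m$ per step. So the family stays in $[0,1]^2$.

*Counting labels.* Let $j,j'\in\mathbb Z_m$ be at cyclic distance $k\in[0,m/2]$. Consider the total length of the segments whose labels contain both indices.

Before shrinking, the roofs of such a segment have a fraction $\frac12-\frac1m$ of its length. The set $(J-j)\cup(J-j')$ has $m/2+k$ elements, so the floors that keep both indices have a fraction $\frac12-\frac km$ of its length. One step therefore multiplies the total by
$$(1-m^{-2})\Big(1-\frac{1+k}m\Big).$$
Put $\gamma=(1-m^{-2})^m\ge3/4$. After $m$ steps,
$$\sum_I|I|\cdot\#\Lambda(I)=\gamma m\Big(1-\frac1m\Big)^m\ge\frac3{10}\gamma m,$$
$$\sum_I|I|\cdot(\#\Lambda(I))^2\le\gamma m\sum_{k\in\mathbb Z}e^{-1-|k|}\le\gamma m .$$
By the Cauchy–Schwarz inequality, the segments with nonempty labels have total length at least $\frac9{100}\gamma m\ge m/15$. Discard the others. ∎

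A second factor of $m$ comes from putting teeth on each segment.

**Lemma 4** (Teeth). *There is a finite union $U$ of cones $x+\Gamma_j$, with apexes $x\in[0,1]^2$, whose boundary contains a finite family of disjoint open segments with the following properties. They lie on sides of the cones, at heights between $0$ and $2$. Near each of their points, $U$ is a half-plane. Their vertical extents add up to at least $m^2/8$.*

*Proof.* Take the family of Lemma 3 and a margin $\rho\le1$. For each segment $I$, choose $j\in\Lambda(I)$. Divide $I$ into $N$ equal parts, and place a translate of $\Gamma_j$ at the left endpoint of each part. Let $U$ be the union of all these cones.

At height $z$ above $I$, each of its cones has width $z/m$. These cones are therefore disjoint for $z<m|I|/N$. For large $N$, their initial portions up to this height lie within distance $\rho$ of $I$, so they also miss the cones of all other segments.

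Both sides of each initial portion thus lie on $\partial U$. The segment $I$ contributes a vertical extent of $2N\cdot m|I|/N=2m|I|$. The total is at least $2m^2/15\ge m^2/8$. ∎

### 3.2 On convex bodies

We now place small copies of $U$ along the boundary of a convex body, with the cones pointing toward its center.

**Lemma 5** (Coating a convex body). *Let $n\ge2$, and let $B$ be a convex body whose interior contains the closed unit ball. Let $\pi$ be a finite measure on $B$ with a density. Suppose that its orthogonal projection on every two-dimensional subspace has density at least $\kappa>0$ on the centered disc of radius $1/9$.*

*Let $w>0$ be continuous, let $m\ge4$ be even, and let $\lambda\in(0,1)$. Then there is a finite union $S$ of convex bodies, each of $\pi$-measure at least $\kappa/(1200m)$, such that $\lambda B\subseteq S\subseteq B$ and*
$$\int_{\partial S}w\,d\sigma\ge\frac{m^2}2\int_{\partial B}\langle x,\nu(x)\rangle\,w(x)\,d\sigma(x). \tag{4}$$
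*The bound holds even if we count only the points of $\partial S$ near which $S$ is a half-space.*

*Proof.* Call the integral on the right $\Phi$.

*Patches.* Increase $\lambda$ so that $\lambda B$ contains the unit ball and $\pi(B\setminus\lambda B)\le\kappa/(1200m)$. Choose a polytope $P\subseteq B$ with $\lambda B\subset\operatorname{int}P$.

In terms of the radial function $R$ of $B$, we have $\Phi=\int R^nw(R\omega)\,d\omega$. The same integral for $P$ is therefore as close to $\Phi$ as we wish, if $\lambda$ is close enough to $1$.

We can thus choose finitely many disjoint compact convex patches $Q$ in the relative interiors of the facets of $P$, each of diameter at most $1/100$, such that
$$\sum_Qd_Q\,\sigma(Q)\min_Qw\ge\tfrac34\Phi. \tag{5}$$
Here $d_Q>1$ is the distance from the origin to the hyperplane containing $Q$.

*Coordinates.* Fix a patch $Q$, with outer normal $\nu$ and $d=d_Q$. Choose $x_Q\in Q$ and a unit vector $u\perp x_Q$. The vectors $u$ and $\nu$ are independent, because $\langle x_Q,\nu\rangle>0$. Let $W$ be their span. We use the affine coordinates
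$$\xi(y)=\langle y,u\rangle,\qquad\zeta(y)=1-\frac{\langle y,\nu\rangle}d,\qquad z(y)=\text{the projection of }y\text{ on }W^\perp.$$
On $Q$, we have $\zeta=0$ and $|\xi|\le1/100$.

For small $\epsilon\le1/100$, define
$$N_Q=\{(\xi,\zeta,z):(\xi,0,z)\in Q,\ 0\le\zeta\le2\epsilon\},\qquad B_Q=\operatorname{conv}(N_Q\cup\lambda B).$$
The set $\operatorname{conv}(Q\cup\lambda B)$ meets $\partial P$ only in $Q$. By compactness, when $\epsilon$ is small, each $N_Q$ lies in $P$ and is disjoint from $\lambda B$ and from all $B_{Q'}$ with $Q'\ne Q$.

*The set.* In the $(\xi,\zeta)$-plane, fill the range $|\xi|\le1/100$ with as many consecutive vertical strips of width $4\epsilon/30$ as will fit. For the strip with left edge $\xi_0$, take the image of $U$ under
$$(\xi,\zeta)\mapsto(\xi_0+\epsilon\xi/30,\ \epsilon\zeta).$$
Up to height $2$, the set $U$ lies in $0\le\xi\le3$. So up to height $2\epsilon$, the copies stay in their own strips and are disjoint.

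For each cone $C$ of each copy, let $\widetilde C=\{y:(\xi(y),\zeta(y))\in C\}$. Define $S$ as the union of $\lambda B$ and all the convex sets $\widetilde C\cap B_Q$, over all patches.

*The pieces are large.* Let $C$ have apex $(\xi_1,\zeta_1)$, so that $|\xi_1|,|\zeta_1|\le1/100$. Where $\zeta>\zeta_1$, membership in $\widetilde C$ means that
$$g=\frac{\xi-\xi_1}{\zeta-\zeta_1}$$
belongs to a given interval of length $1/(30m)$ inside $[0,1/30]$.

Consider the square in $W$ of side $1/10$, centered at the origin, with one side parallel to $u$. It lies in the disc of radius $1/9$, and on it $0.9\le\zeta-\zeta_1\le1.1$. Along each segment crossing the square in direction $u$, the function $g$ is $2$-Lipschitz, starts below $0$ and ends above $1/30$.

Each such segment therefore meets $\widetilde C$ in length at least $1/(60m)$. The square meets $\widetilde C$ in area at least $1/(600m)$, which gives $\pi(\widetilde C)\ge\kappa/(600m)$. Hence
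$$\pi(\widetilde C\cap B_Q)\ge\pi(\widetilde C\cap\lambda B)\ge\frac{\kappa}{1200m}.$$
The same bound holds for the piece $\lambda B$.

*The boundary is large.* In the interior of $N_Q$, the set $S$ coincides with the cylinder over the planar copies. So the cylinders over the segments of Lemma 4 lie on $\partial S$ there.

Write $dy=c_Q\,d\xi\,d\zeta\,dz$. By the coarea formula, surface measure on $Q$ is $(c_Q/d)\,d\xi\,dz$. On a hyperplane $\xi-\theta\zeta=\text{const}$, with $0\le\theta\le1/30$, it is
$$c_Q\,\|u+\theta\nu/d\|\,d\zeta\,dz\ge\tfrac{29}{30}c_Q\,d\zeta\,dz .$$

Let $b(z)$ be the $\xi$-length of the section of $Q$ at $z$. This section spans at least $30b(z)/(4\epsilon)-2$ complete strips, and each strip contributes a vertical extent of at least $\epsilon m^2/8$. The resulting area in $N_Q$ is at least
$$\frac{29}{32}m^2c_Q\int b(z)\,dz-O(\epsilon)=\frac{29}{32}m^2\,d\,\sigma(Q)-O(\epsilon).$$
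Sum over the patches and use (5) and the continuity of $w$. Since $\frac{29}{32}\cdot\frac34>\frac12$, we obtain (4) for small $\epsilon$. ∎

**Theorem 2** (Matching lower bounds). *There are universal constants $c,v_0>0$ such that the following hold for all $n\ge2$ and $0<v\le v_0$.*

1. *Let $B$ be any convex body with centroid at the origin, and let $\lambda\in(0,1)$. There is a finite union $S$ of convex bodies, each of volume at least $v\operatorname{vol}(B)$, with $\lambda B\subseteq S\subseteq B$ and $\Sigma(S)\ge cn/v^2$. In particular, $S$ is $v$-uniformly fat. If $B$ is isotropic, then also*
$$\sigma(\partial S)\ge\frac{cn}{v^2}\operatorname{vol}(B)\ge\frac{cn}{v^2}\sup_uA_S(u).$$
2. *There is a finite union $S$ of convex bodies, each of Gaussian measure at least $v$, with $\int_{\partial S}\varphi\,d\sigma\ge c\sqrt n/v^2$.*

*Proof.* Set $\kappa=2^{-16}$ and $v_0=\kappa/4800$. Let $m$ be the largest even integer not exceeding $\kappa/(1200v)$. Then $m\ge4$ and $m\ge\kappa/(2400v)$.

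For the first claim, affine invariance lets us assume that $B$ is isotropic. Let $\pi$ be uniform on $B$. By Theorem 4.1 of Kannan et al. [1995], $B$ contains the centered ball of radius $\sqrt{(n+2)/n}$. The two-dimensional projections of $\pi$ are isotropic and log-concave. By Theorem 5.14 of Lovász and Vempala [2007], their densities are at least $2^{-16}$ on the disc of radius $1/9$.

Lemma 5 with $w=1$ now gives
$$\sigma(\partial S)\ge\frac{m^2}2\,n\operatorname{vol}(B).$$
Finally, $A_S\le A_B\le\operatorname{vol}(B)$, as in the proof of Corollary 2.

For the second claim, let $B$ be the ball of radius $\sqrt n$, let $\pi$ be the Gaussian measure restricted to $B$, and let $w=\varphi$. At a point of norm at most $1/9$, a two-dimensional projection of $\pi$ has density at least
$$\frac1{2\pi}e^{-1/162}\,\mathbb P(\chi^2_{n-2}\le n-2)\ge\frac1{14}\ge\kappa .$$
The integral on the right of (4) is $\sqrt n$ times the density of $\chi_n$ at $\sqrt n$. By Stirling's formula, that density is at least $1/2$. Lemma 5 gives the claim. ∎

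The unit cube is homothetic to an isotropic body, with a ratio independent of $n$. So Theorem 2 and Corollary 2 prove the last column of Table 1. For $v>v_0$, the cube itself attains the order $n/v^2$. Corollary 1 is therefore optimal up to a universal constant for every $n\ge2$ and every $v\in(0,1]$.

## 4 Hedge on a grid

Let $S$ be $v$-uniformly fat, with diameter $D$, and define its thickness by
$$r=\frac{\operatorname{vol}(S)}{\sup_uA_S(u)} .$$
For example, $r\ge\operatorname{vol}(S)/\sqrt2$ when $S\subseteq[0,1]^n$. Let $S_h$ be the closed $h$-neighborhood of $S$.

**Lemma 6** (Volume growth). *If $w>0$ and $\log w$ is $\beta$-Lipschitz on $\mathbb R^n$, then for all $h\ge0$,*
$$\int_{S_h}w\le\exp\Big(\frac{2h\,(n+\beta(D+h))}{v^2r}\Big)\int_Sw .$$

*Proof.* Let $\pi$ be uniform on $S$, so that $a_\pi\le1/r$, and put $Z(z)=\int_{S_z}w$. The set $S_z$ is the union of the $z$-neighborhoods of the sets $K_s$. It is thus $v$-uniformly fat with respect to the same $\pi$. For $z\le h$, Theorem 1 gives
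$$\int_{\partial S_z}w\,d\sigma\le\frac{2(n+\beta(D+h))}{v^2r}\,Z(z).$$

Outside $S$, the distance to $S$ has a unit gradient almost everywhere, so its local maxima there form a null set. By the coarea formula, its level set at $z$ agrees with $\partial S_z$ up to a $\sigma$-null set, for almost every $z$. The same formula shows that $Z$ is absolutely continuous, with $Z'(z)=\int_{\partial S_z}w\,d\sigma$ almost everywhere. Gronwall's inequality concludes the proof. ∎

For $w=1$ and $h\to0$, the rate $n/(v^2r)$ is optimal up to a constant. Indeed, the isotropic examples of Theorem 2 have flat boundary of area at least $cn\operatorname{vol}(S)/(v^2r)$, with the outer side free.

Now take a cubic grid whose cells have diameter $h$. For each cell $Q$ that meets $S$, choose a point $s_Q\in Q\cap S$. Let $p^{(t+1)}$ be the distribution played by discrete Hedge on these points, starting from the uniform distribution and using the learning rates of (1).

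**Corollary 3** (Grid and continuum). *Suppose that the losses are $L$-Lipschitz, and let $\beta=\eta_{t+1}tL$. Then*
$$\frac12\sum_Q\big|p^{(t+1)}(Q)-\pi^{(t+1)}(Q)\big|\le2\beta h+\frac{2h\,(n+\beta(D+h))}{v^2r}.$$

*Proof.* Extend the losses to $\mathbb R^n$ with the same Lipschitz constant. Let $w=\exp(-\eta_{t+1}\sum_{\tau\le t}\ell^{(\tau)})$, and define $Z$ as above. All the cells lie in $S_h$, and $w$ varies by a factor of at most $e^{\beta h}$ on each. Therefore
$$\pi^{(t+1)}(Q)\le\frac{e^{\beta h}w(s_Q)\operatorname{vol}(Q)}{Z(0)},\qquad\operatorname{vol}(Q)\sum_{Q'}w(s_{Q'})\le e^{\beta h}Z(h).$$
It follows that $\pi^{(t+1)}(Q)\le e^\delta p^{(t+1)}(Q)$, where $\delta=2\beta h+\log(Z(h)/Z(0))$. The total variation distance is then at most $1-e^{-\delta}\le\delta$, and Lemma 6 bounds $\delta$. ∎

## 5 Conclusion

Uniform fatness controls the boundary of a set as well as the mass near each of its points. In dimension $n\ge2$, the worst case has the same linear dependence on $n$ as a cube, and it costs a factor of order $v^{-2}$ however many convex pieces are used. As a consequence, Hedge on a grid plays nearly the same distribution as Hedge on the continuum once the mesh is polynomially small.

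We made no attempt to optimize the constants in Theorem 2, and its examples use order $1/v$ nested scales. It remains open how large the boundary can be when only polynomially many convex pieces are allowed. A related single-scale problem suggests a smaller exponent in the plane. Cohen et al. [2025] show that, for fixed $\epsilon>0$ and small $\delta$, among $\delta^{-3/2-\epsilon}$ points of the unit square, each with a line through it, some point is within distance $\delta$ of the line of another.
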